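# Approximating Non-stationary MOMDPs with Few or Irreversible Hidden Changes

Claude

*Autonomous unpublished manuscript*

## Abstract

In adaptive management, a system follows one of $K$ candidate models, and the true model may change without being observed. The resulting mixed observability Markov decision process (MOMDP) is costly to solve over long horizons, and without discounting its value cannot be approximated in general. We show that, up to logarithmic factors, the horizon can be replaced in the cost of planning by the number of hidden changes.

Suppose that rewards lie in $[0,1]$ and that, under every policy that may see the model, the expected duration is at most $H$ and the expected number of changes is at most $D\ge1$. Then one linear program gives the optimal value $V^*$ and a policy, both with error at most $\varepsilon V^*+\eta$, in time $\mathrm{poly}(N)\,(D\log(NH/\eta)/\varepsilon)^{O(K)}$, where $N$ is the input length. The value of perfect information can be approximated in the same way.

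When changes are irreversible, we need neither discounting nor termination. Reachability then has a fully polynomial approximation scheme for each fixed $K$, and the long-run average value can also be approximated. This gives exponential-time approximation for a class of POMDPs that strictly contains the posterior-deterministic ones. With $K$ unrestricted, allowing a single backward transition makes approximation undecidable.

## Introduction

Managers of ecological systems must act before they know how those systems respond. When the uncertainty is described by finitely many models, the best way to combine acting and learning is given by a MOMDP whose hidden component is the true model (Chadès et al. 2012).

Péron et al. (2017) studied the stationary case, in which that model never changes. They built a lower bound from ordinary MDPs and showed that, under suitable assumptions, it is tangent to the optimal value at the corners of the belief space. Their paper leaves three needs unmet. It gives no quantitative error bound away from the corners. It does not apply when the model changes, as it does under sea level rise (Nicol et al. 2013). And its case study calls for a discount factor $\gamma=1$, which had to be replaced by $0.999$.

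General methods do not meet these needs. For a fixed number of hidden states, discretization takes time polynomial in the horizon (Lovejoy 1991; Burago, de Rougemont, and Slissenko 1996), which is exponential in the number of digits of $\gamma$. At $\gamma=1$, no algorithm approximates the reachability value of a general partially observable MDP (POMDP) (Madani, Hanks, and Condon 2003).

The closest positive results come from formal verification. Undiscounted stationary problems are approximable (Chatterjee et al. 2025), in exponential space when probabilities are written in binary (Bordais and Raskin 2026). Fijalkow et al. (2026) prove that reachability values are approximable in posterior-deterministic POMDPs. In both classes a known state remains known, so an unobserved random regime shift is excluded. Irreversible random changes have been handled for probabilistic automata, where the controller observes nothing (Daviaud et al. 2018).

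We treat learning and hidden change together. For every terminating MOMDP with a fixed number of models, our algorithm is polynomial in the expected number of hidden changes and polylogarithmic in the horizon (Theorem 1). Its error is relative, apart from an additive term that can be made exponentially small. For irreversible changes, we give an explicit discount factor that approximates the undiscounted problem (Theorem 2). Together, these results give algorithms for undiscounted reachability and average reward (Theorem 3 and Corollary 1). Proposition 5 shows that one backward transition is enough to lose approximability.

After introducing the model, we describe the algorithm and prove its guarantee. We then remove discounting, apply the results to the value of information, and discuss their limits.

## Mixed observability Markov decision process

A MOMDP has a finite set $X$ of observed states, a set $Y=\{1,\dots,K\}$ of hidden models with $K\ge2$, and finite sets $A$ of actions and $O$ of observations. After each action, the manager sees an *outcome* $\omega=(x',o)\in\Omega=X\times O$. The remaining data are:

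- the matrices $M_{x,a,\omega}(y,y')=\gamma\Pr(x',y',o\mid x,y,a)$, with $\gamma\le1$;
- the reward vectors $r_{x,a}\in[0,1]^K$;
- an initial state $x_0$ and an initial belief $b$.

Probabilities may sum to less than one. Missing mass, including that due to discounting, is the probability that the process stops. All data are explicitly listed binary rationals, of total length $N$. We write $\|\cdot\|$ for the $\ell^1$ norm and $|\cdot|$ for the maximum norm.

A history $h$ is a finite sequence of outcomes. A deterministic policy $\pi$ assigns an action $a_h$ to every history, possible or not. Randomized policies are mixtures of deterministic ones. Let $x_h$ be the current observed state and $r_h=r_{x_h,a_h}$. For a nonnegative row vector $u_\emptyset$, define

$$u_{h\omega}=u_hM_{x_h,a_h,\omega},\qquad V_\pi(u_\emptyset)=\sum_h u_h\cdot r_h .$$

The optimal value is $V^*=\sup_\pi V_\pi(b)$. If $r$ is a cost, $V^*$ denotes the infimum.

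### Few and irreversible changes

**Assumption 1 (termination):** In the MDP obtained by revealing $y$, the expected number of steps is finite under every policy, from every state.

This holds whenever $\gamma<1$. Let $H$ and $D$ be the least positive integers bounding, over all policies and initial states of that MDP, the expected number of steps and the expected number of changes of $y$. Each is found in polynomial time by solving an MDP, and $\log H$ is polynomial in $N$. If the probability of a change is at most $\delta$ per step, then $D\le 1+\delta H$.

**Assumption 2 (irreversibility):** The models can be ordered so that $y$ never decreases.

Equivalently, all matrices are upper triangular in that order. Changes may depend on states and actions, and need not be slow. When both assumptions hold, $D\le K$ whatever the horizon.

## Proposed approach

This section uses only Assumption 1. Fix $\varepsilon,\eta\in(0,1)$, which we may take to be reciprocals of integers, and set

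$$L=\Big\lceil\log_2\frac{16H^2K|\Omega|}{\eta}\Big\rceil,\qquad \kappa=2^{-L},\qquad \zeta=2^{-5L},\qquad n=6L,$$

$$\sigma=1+\frac{\varepsilon}{144\,nDL},\qquad R=\lceil\log_\sigma(2/\kappa)\rceil .$$

For nonnegative numbers, $v\approx v'$ means that each is at most $1+O(\varepsilon)$ times the other, plus $O(\eta)$. The implied constants are absolute.

A conventional belief grid makes an error at every step. We avoid this in two stages. First, we replace Bayes' rule by a translation in logarithmic coordinates, at a cost incurred only when the model changes. Second, we smooth the distribution of beliefs, so that translations can be interpolated on a coarse grid with exponentially small error. Perturbing coefficients before smoothing is an idea of Krylov (2000), and linear programs over visit frequencies go back to Manne (1960).

### Property of MOMDPs with few changes

For $z\in\mathbb R^{K-1}$, let $w(z)=(\sigma^{z_1},\dots,\sigma^{z_{K-1}},1)$. Let $J$ be the all-ones matrix. For $g\in\mathbb Z^{K-1}$, define a weight $p=p(x,a,g,\omega)>0$ and a displacement $d=d(x,a,g,\omega)$ by

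$$w(g)\,(M_{x,a,\omega}+\kappa J)=p\;w(g+d).\tag{1}$$

Every coordinate on the left lies between $\kappa\|w(g)\|$ and $2\|w(g)\|$. Hence

$$|g+d|\le R,\qquad p\le2\|w(g)\|.\tag{2}$$

Similarly, write $b+\kappa\mathbf 1=p_0w(z_0)$, where $|z_0|\le R$.

A *tracker* is a deterministic policy together with points $z_h\in\mathbb R^{K-1}$, grid points $g_h\in\mathbb Z^{K-1}$ and weights $P_h>0$ such that

$$|z_h-g_h|\le9n,\qquad z_{h\omega}=z_h+d,\qquad P_{h\omega}=P_h\,p,$$

where $p$ and $d$ are evaluated at $(x_h,a_h,g_h,\omega)$. Its approximate belief is $\hat u_h=P_hw(z_h)$. In other words, a tracker computes the update at a nearby grid point and applies it to its own position, which it never rounds.

**Proposition 1.** *From any initial state, a tracker with policy $\pi$ satisfies $\sum_h\|\hat u_h\|\le8H\|\hat u_\emptyset\|$. If $\|\hat u_\emptyset\|\le4$, then $\sum_h\hat u_h\cdot r_h\approx V_\pi(\hat u_\emptyset)$.*

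*Proof.* Let $E_h=\operatorname{diag}w(z_h-g_h)$. Equation (1) gives

$$\hat u_{h\omega}=\hat u_h\big(E_h^{-1}M_{x_h,a_h,\omega}E_h+\kappa E_h^{-1}JE_h\big).\tag{3}$$

Conjugation by $E_h$ preserves diagonal entries. It multiplies the other entries by factors in $[\beta^{-1},\beta]$, where $\beta=\sigma^{18n}$. Put $s=\beta^{2D}$, so that $s^L\le e^{\varepsilon/4}\le4/3$. By homogeneity, assume $\|\hat u_\emptyset\|=1$.

First omit the second matrix in (3), and expand the products as sums over hidden trajectories. A trajectory with $C_t$ changes before time $t$ has its true probability multiplied by a factor in $[\beta^{-C_t},\beta^{C_t}]$.

By Markov's inequality, from any state the probability of at least $2D$ further changes is at most $1/2$. So the count reaches $2Dj$ with probability at most $2^{-j}$, and the expected number of steps with $C_t\ge2Dj$ is at most $H2^{-j}$. Summing over the steps before termination,

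$$\mathbb E\sum_t\beta^{C_t}\mathbf 1\{C_t\ge2Dk\}\le\sum_{j\ge k}H2^{-j}s^{j+1}\le4H(s/2)^k .$$

Taking $k=0$ bounds the total mass by $4H$. Taking $k=L$ shows that steps with $C_t\ge2DL$ contribute at most $6H\kappa\le\eta$ to both the true and the perturbed reward. At all other steps, the factor lies in $[e^{-\varepsilon/4},e^{\varepsilon/4}]$.

Now restore the second matrix. Its entries are at most $2\kappa$, so over all outcomes it turns a unit of mass into at most $2\kappa K|\Omega|$. The bound $4H$ applies afresh after each use of it. The terms that use it exactly $j$ times therefore have total mass at most

$$4H\,(8H\kappa K|\Omega|)^j\le4H\,\big(\eta/(2H)\big)^j .$$

The sum over $j\ge1$ is at most $4\eta$. Both claims follow. □

### Algorithm

Let $\varphi$ be the density of a sum of $2n+2$ independent uniform variables on $[-2,2]$. This B-spline is even and supported in $[-4n-4,4n+4]$. It satisfies $\sum_{i\in\mathbb Z}\varphi(i-s)=1$ for every $s$, because one uniform density does so almost everywhere.

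Define the even function

$$\ell(t)=\prod_{k\in\mathbb Z\setminus\{0\},\ |t-k|<n}(1-t/k)\quad\text{for }|t|<n,$$

and $\ell(t)=0$ otherwise. Then $\sum_i f(i)\ell(t-i)$ is the Lagrange interpolant of $f$ at $t$, based on the $2n$ nearest integers. On $\mathbb R^{K-1}$, both $\varphi$ and $\ell$ denote products over coordinates.

A *column* is a tuple $c=(x_c,a_c,g_c,i_c)$ with $g_c,i_c\in\mathbb Z^{K-1}$, $|g_c|\le R+1$ and $|i_c-g_c|\le4n+5$. Write $p_{c\omega}$ and $d_{c\omega}$ for the quantities in (1) at $(x_c,a_c,g_c,\omega)$. Given weights $\lambda_c$, the flow imbalance at $(x,j)\in X\times\mathbb Z^{K-1}$ is

$$\begin{aligned}\mathrm{res}(x,j)={}&\sum_{c:\,x_c=x,\ i_c=j}\lambda_c-\mathbf 1\{x=x_0\}\,p_0\,\varphi(j-z_0)\\&-\sum_c\ \sum_{\omega\in\{x\}\times O}\lambda_c\,p_{c\omega}\,\ell(j-i_c-d_{c\omega}).\end{aligned}\tag{4}$$

It vanishes identically for $|j|>R+5n+6$.

**Algorithm 1** Calculation of a value and a policy

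1. Compute $H$, $D$ and the parameters above.
2. Round the coefficients of (4) to rationals, so that the constant vector and the coefficient vector of each $\lambda_c$ move by at most $\zeta$ in $\ell^1$ norm. Call the result $\mathrm{res}'$.
3. Maximize (for costs, minimize) $F(\lambda)=\sum_c\lambda_c\,w(g_c)\cdot r_{x_c,a_c}$ subject to
$$\lambda\ge0,\qquad\sum_c\lambda_c\le16H,\qquad\|\mathrm{res}'\|\le33H\zeta .$$
4. Return the optimum and the weights $\lambda$, which describe the following policy $\pi_\lambda$.

The policy stores a real vector $z$, initially drawn from the density $\psi(z)=\sum_j\varphi(j-z_0)\varphi(z-j)$. In state $x$, it draws a column with $x_c=x$, with probability proportional to $\lambda_c\varphi(z-i_c)$. It implements $a_c$, observes $\omega$, and adds $d_{c\omega}$ to $z$. If all these weights vanish, it implements a fixed action and takes the displacement from a grid point nearest to $z$.

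### Theoretical results

The interpolation weights can be negative, so (4) is not the flow equation of an MDP. The next estimate connects it to actual policies in both directions.

**Proposition 2.** *For $s,t\in\mathbb R^{K-1}$, let $\mathrm{err}(s,t)=\big|\sum_i\varphi(i-s)\ell(t-i)-\varphi(t-s)\big|$. Then*

$$\sum_{j\in\mathbb Z^{K-1}}\mathrm{err}(s,t+j)\le\zeta,\qquad\int\mathrm{err}(s,t)\,ds\le\zeta .$$

*Proof.* Consider one dimension. Convolving $f$ with the uniform density and differentiating gives $(f(t+2)-f(t-2))/4$. Applying this $2n$ times shows that $\varphi^{(2n)}$ is continuous and bounded by $4^{-n}$.

The Lagrange remainder is thus at most $4^{-n}(n!)^2/(2n)!\le4^{-n}$. It vanishes unless $|t-s|\le5n+4$. So its sum and its integral are at most $(10n+9)4^{-n}\le2^{-n}$.

In dimension $K-1$, expand the product over coordinates. Since $\varphi$ is nonnegative and both sums and integrates to one, the total error is at most $(1+2^{-n})^{K-1}-1\le2K2^{-n}\le\zeta$. □

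**Proposition 3.** *For every deterministic policy $\pi$, there is a feasible $\lambda$ with $F(\lambda)\approx V_\pi(b)$.*

*Proof.* Make $\pi$ a tracker by starting at $z_0$ with weight $p_0$ and taking $g_h$ nearest to $z_h$. By (2), $|z_h|\le R+1/2$, so $|g_h|\le R+1$. Set

$$\lambda_{(x,a,g,i)}=\sum_{h:\,(x_h,a_h,g_h)=(x,a,g)}P_h\,\varphi(i-z_h).$$

Only valid columns receive weight. The last coordinate of $\hat u_h$ is $P_h$, so Proposition 1 gives $\sum_c\lambda_c=\sum_hP_h\le16H$.

Substitute these weights in (4). The empty history cancels the constant term. Every other history $h\omega$ with current state $x$ and last displacement $d$ contributes

$$P_{h\omega}\Big(\varphi(j-d-z_h)-\sum_i\varphi(i-z_h)\,\ell(j-d-i)\Big)$$

to $\mathrm{res}(x,j)$. By Proposition 2, $\|\mathrm{res}\|\le16H\zeta$. Rounding adds at most $(16H+1)\zeta$, so $\lambda$ is feasible.

Finally, $F(\lambda)=\sum_hP_hw(g_h)\cdot r_h$ is within a factor $\sigma$ of $\sum_h\hat u_h\cdot r_h$. By Proposition 1, $F(\lambda)\approx V_\pi(b+\kappa\mathbf 1)$. This last value differs from $V_\pi(b)$ by at most $\kappa KH\le\eta$. □

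**Proposition 4.** *Every feasible $\lambda$ satisfies $V_{\pi_\lambda}(b)\approx F(\lambda)$.*

*Proof.* (a) *The policy is a mixture of trackers.* Fix its initial point and the random numbers used to draw columns. Any selected column satisfies $|z-g_c|\le8n+9\le9n$, so the resulting deterministic policy is a tracker.

Let $\mathcal P$ be the positive linear operator on measures on $X\times\mathbb R^{K-1}$ that describes one weighted step. It sends a unit mass at $(x,z)$ to a mass $p$ at $(x',z+d)$ for each outcome $\omega=(x',o)$, averaged over the policy's choice of $(a,g)$. For a signed measure $\mu$, put $\|\mu\|_*=\int\|w(z)\|\,d|\mu|$. Averaging Proposition 1 gives

$$\sum_{t\ge0}\|\mathcal P^t\mu\|_*\le8H\|\mu\|_* .\tag{5}$$

Let $\mu_0$ have density $p_0\psi$ at state $x_0$, and let $\nu=\sum_t\mathcal P^t\mu_0$. Let $\varrho(x,z)$ be the mean of $w(z)\cdot r_{x,a}$ over the policy's choice of action, so that $0\le\varrho\le\|w(z)\|$.

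On the support of $\psi$, the vector $p_0w(z)$ is coordinatewise within a factor $\sigma^{9n}$ of $b+\kappa\mathbf 1$. Averaging the second claim of Proposition 1 therefore yields

$$\int\varrho\,d\nu\approx V_{\pi_\lambda}(b).\tag{6}$$

(b) *The smoothed solution is almost an exact flow.* Define the density

$$f(x,z)=\sum_{c:\,x_c=x}\lambda_c\varphi(z-i_c).$$

The rule for drawing columns gives

$$(\mathcal Pf)(x,z)=\sum_c\sum_{\omega\in\{x\}\times O}\lambda_c\,p_{c\omega}\,\varphi(z-i_c-d_{c\omega}).$$

By (2), the densities $f$, $\mu_0$ and $\mathcal Pf$ are supported in $|z|\le R+9n+1$. On this set, $\|w(z)\|\le U:=4K/\kappa$.

Let $e=f-\mu_0-\mathcal Pf$. Feasibility implies $\|\mathrm{res}\|\le50H\zeta$. Multiply (4) by $\varphi(z-j)$ and sum over $j$. The first two terms become $f-\mu_0$. The third becomes $-\mathcal Pf$, up to the error of Proposition 2 with $s=z$ and $t=i_c+d_{c\omega}$. Hence

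$$\|e\|_{L^1}\le50H\zeta+\zeta\sum_{c,\omega}\lambda_cp_{c\omega}\le82\,H|\Omega|U\zeta .$$

(c) *The two flows are close.* Iterate $f=\mu_0+e+\mathcal Pf$. By (5), $\|\mathcal P^tf\|_*\to0$, so $f-\nu=\sum_t\mathcal P^te$. Since $H^2|\Omega|\le\eta2^L/16$ and $U\le4^L/4$,

$$\|f-\nu\|_*\le8HU\|e\|_{L^1}\le656\,H^2|\Omega|U^2\zeta\le3\eta .$$

So $\int\varrho\,d\nu$ is within $3\eta$ of

$$\int\varrho f=\sum_c\lambda_c\int\varphi(z-i_c)\,w(z)\cdot r_{x_c,a_c}\,dz .$$

This is within a factor $\sigma^{9n}$ of $F(\lambda)$. Together with (6), it proves the claim. □

**Theorem 1.** *Under Assumption 1, for rewards or for costs, one can compute a number $v$ and a description of a randomized policy $\pi$ with*

$$|v-V^*|\le\varepsilon V^*+\eta,\qquad|V_\pi(b)-V^*|\le\varepsilon V^*+\eta,$$

*in deterministic time $\mathrm{poly}(N)\,\big(D\log(NH/\eta)/\varepsilon\big)^{O(K)}$.*

*Proof.* Consider rewards, and let $v$ be the optimum of the linear program. Proposition 3 gives $V^*\le(1+O(\varepsilon))v+O(\eta)$. Proposition 4 gives $v\approx V_{\pi_\lambda}(b)\le V^*$. For costs, the same propositions give $v\le(1+O(\varepsilon))V^*+O(\eta)$ and $v\approx V_{\pi_\lambda}(b)\ge V^*$. Running Algorithm 1 with $\varepsilon$ and $\eta$ divided by an absolute constant yields the stated errors.

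Since $R=O(DL^3/\varepsilon)$, there are $|X||A|\,O(DL^4/\varepsilon)^{K-1}$ columns. The same bound covers the nonzero rows of (4), and the $\ell^1$ constraint needs one auxiliary variable per row.

The numbers $p$ and $w(g)$ are rationals of length polynomial in $N$ and $DL/\varepsilon$. The other factors are continuous piecewise polynomials of degree $O(n)$ in each coordinate, evaluated at base-$\sigma$ logarithms of such rationals. They can be computed to the required precision within the stated time. Polynomial-time linear programming completes the proof. □

## Removing the discount factor

We now assume irreversibility and drop Assumption 1. By adding an absorbing state, we may suppose that the undiscounted probabilities sum to one. In this section, $M$ denotes the undiscounted matrices and $q\ge2$ is a common denominator of their entries, with $\log q$ polynomial in $N$. Let $v_\gamma=(1-\gamma)V^*_\gamma$ be the normalized optimal reward at discount factor $\gamma$.

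In every finite POMDP, $v_\gamma$ converges as $\gamma\to1$ to the optimal long-run average reward

$$\bar V=\sup_\pi\liminf_{T\to\infty}\frac1T\,\mathbb E_\pi\sum_{t<T}r_t$$

(Rosenberg, Solan, and Vieille 2002). We need an explicit rate. Like Bordais and Raskin (2026), we discard unlikely models and count informative steps. The new difficulty is that a discarded model can return arbitrarily often through hidden changes. We handle it with thresholds that decrease along the order of the models.

**Theorem 2.** *Under Assumption 2, let $\eta\in(0,1)$ and $\theta=\eta/(3qK)$. Then $|v_\gamma-\bar V|\le3\eta$ whenever*

$$0<1-\gamma\le\rho:=\frac{\theta^{3K+5}}{|X|\,q^{|X|}} .$$

*Proof.* To *prune* a vector $u$, set to zero every coordinate with $u(y)<\theta^y\|u\|$. Fix a deterministic policy, and prune at the start and after every update. Let $u_h$ be the resulting vectors, and call $\|u_h\|$ the mass of $h$. Every nonzero coordinate satisfies $u_h(y)\ge\theta^y\|u_h\|$, and $u_h$ is at most the unpruned vector.

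(a) *There are few opportunities for change.* Call $h$ *$y$-leaking* if $u_h(y)>0$ and the action taken can cause a change out of $y$. That change then has conditional probability at least $1/q$. The true process leaves $y$ at most once, so the sum of $u_h(y)/q$ over these histories is at most one. Their total mass is thus at most $q\theta^{-y}$. Summing over $y<K$, all leaking histories have total mass at most $\theta^{-K}$.

(b) *Pruning removes little mass.* Once coordinate $y$ is deleted, it stays zero until a history that is $y'$-leaking for some $y'<y$. Group the deletions of a nonzero coordinate $y$ by their nearest such strict ancestor, with one further group for those that have none.

Within a group, no history extends another. Their masses before pruning therefore sum to at most the mass of the common ancestor, or to at most one for the further group. The total mass removed is at most

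$$\sum_y\theta^y\Big(1+\sum_{y'<y}q\theta^{-y'}\Big)\le3qK\theta=\eta .$$

A unit of mass earns normalized reward at most one. So pruning lowers the normalized value by at most $\eta$, for every $\gamma$.

(c) *There are few informative steps.* Call a non-leaking history *informative* if two models in the support of $u_h$ give different laws to the next outcome. Let $\Phi(u)=\sum_yu(y)^2/\|u\|$, with $\Phi(0)=0$. It satisfies $0\le\Phi(u)\le\|u\|$ and is 2-Lipschitz in $\ell^1$.

At a non-leaking history with vector $u\neq0$, let $Q_y$ be the outcome law under $y$. Let $Q$ be the mixture of these laws with weights $u(y)/\|u\|$. Then

$$\sum_\omega\Phi(uM_\omega)-\Phi(u)=\sum_y\frac{u(y)^2}{\|u\|}\sum_{\omega:\,Q(\omega)>0}\frac{(Q_y(\omega)-Q(\omega))^2}{Q(\omega)}\ge0 .$$

At an informative history, some $y$ in the support and some $\omega$ have $|Q_y(\omega)-Q(\omega)|\ge1/(2q)$. The increment is then at least $\|u\|\theta^{2K}/(4q^2)$. At a leaking history it is at least $-\|u\|$. Pruning subtracts at most $2\eta$ overall.

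The sum of $\Phi$ over the histories of any given length lies in $[0,1]$. Telescoping bounds the mass of informative histories by $4q^2\theta^{-2K}(3+\theta^{-K})$. Call a step *active* if it is leaking or informative. Active steps have total mass at most $B:=\theta^{-3K-3}$.

(d) *Truncation.* Let $W^\gamma_m(x,u)$ be the optimal normalized value of the pruned process when rewards after the $m$-th active step are forfeited, with $W_0^\gamma=0$. It is homogeneous in $u$.

The mass that reaches a $j$-th active step is nonincreasing in $j$, so it is at most $B/m$ for $j=m$. The bounds above hold for every policy. Thus, for $m=\lceil B/\eta\rceil$,

$$v_\gamma-2\eta\le W_m^\gamma(x_0,u_\emptyset)\le v_\gamma .\tag{7}$$

(e) *Between active steps, the problem is an MDP.* An inactive step leaves the normalized belief unchanged. For a pruned $u$ with $\|u\|=1$, the function $W_j^\gamma(\cdot,u)$ is therefore the normalized value of an MDP on $X$. Its inactive actions have transition probabilities that are multiples of $1/q$. Its active actions stop with payoff

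$$(1-\gamma)\,u\cdot r_{x,a}+\gamma\sum_{\omega=(x',o)}W_{j-1}^\gamma\big(x',\mathrm{prune}(uM_{x,a,\omega})\big)\in[0,1].\tag{8}$$

Some deterministic stationary policy is optimal. Any such policy defines a Markov chain $T$ with rewards $r\in[0,1]^X$, once each stopping state is made absorbing with reward (8).

Let $\bar r$ be the long-run mean reward vector of this chain. Mark one state in each recurrent class, and let $\xi(x)$ be the expected sum of $r-\bar r$ before reaching a marked state. From any state, one is reached within $|X|$ steps with probability at least $q^{-|X|}$, so $|\xi|\le|X|q^{|X|}$.

First-step analysis and the renewal reward formula give $r=\bar r+\xi-T\xi$, with $T\bar r=\bar r$. The normalized discounted value of the chain is thus within $2(1-\gamma)|X|q^{|X|}$ of $\bar r$.

Now take $\gamma,\gamma'\in[1-\rho,1)$. Let $e_j$ be the supremum of $|W_j^\gamma-W_j^{\gamma'}|$ over states and pruned unit vectors. The payoffs (8) differ by at most $e_{j-1}+\rho$. Changing first the payoffs and then the discount factor gives

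$$e_j\le e_{j-1}+5\rho|X|q^{|X|}.$$

Hence $e_m\le10\theta^2/\eta\le\eta$. By (7), $|v_\gamma-v_{\gamma'}|\le3\eta$. Let $\gamma'\to1$. □

**Theorem 3.** *Under Assumption 2 alone:*

1. *The supremal probability of reaching a given subset of $X\times Y$ can be computed with relative error $\varepsilon$ in time $(N/\varepsilon)^{O(K)}$, together with a description of a policy achieving at least $1-\varepsilon$ times that supremum.*
2. *The average reward $\bar V$ can be computed with error at most $\varepsilon\bar V+\eta$ in time $\big((N+\log(1/\eta))/\varepsilon\big)^{O(K)}$.*

*Proof.* For the second claim, apply Theorem 1 with $\gamma=1-\rho$, and rescale $\eta$ by a constant. Here $D\le K$, and $\log H$ is polynomial in $N$ and $\log(1/\eta)$.

For the first claim, send every target pair to a new absorbing observed state, leaving $y$ unchanged. Give reward one there and zero elsewhere. For each policy, the normalized discounted value increases to the reachability probability as $\gamma\to1$. So $\bar V$ is the reachability value, and a policy's discounted guarantee also holds for reachability.

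Graph search decides whether $\bar V=0$. Otherwise, playing the actions along a shortest path to the target shows that $\bar V\ge b_{\min}q^{-|X|K}$, where $b_{\min}$ is the least positive coordinate of $b$. Take $\eta$ to be a small constant times $\varepsilon$ times this bound. □

### Hierarchical POMDPs

Call a POMDP with state set $S$ *hierarchical* if its states can be assigned levels with the following property. For every state, action and observation, no possible successor has a lower level, and at most one has the same level. This adds observations to the hierarchical automata of Chadha, Sistla, and Viswanathan (2011). Posterior-deterministic POMDPs are the case of one level. A single unobserved random regime shift already requires two.

**Corollary 1.** *For a hierarchical POMDP, the conclusions of Theorem 3 hold with $K=|S|$ and an extra time factor $2^{O(|S|^2\log|S|)}$. In particular, its reachability and average reward values can be approximated in exponential time, with the precision given in binary.*

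*Proof.* Levels can be found by exhaustive search within this time. We then use a variant of the appearance records of Gurevich and Harrington (1982).

Let the observed state consist of an ordering of each level. After an action and an observation, reorder each level as follows. Go through its old ordering and list the same-level successors, skipping repetitions. Then append the remaining states of that level in a fixed order. This update depends only on observed data.

Let the hidden component be the level and position of the true state. While the level stays the same, the position cannot increase. Ordering these pairs by increasing level and then decreasing position gives an equivalent MOMDP that satisfies Assumption 2, with $K=|S|$ and $|X|\le|S|!$. Apply Theorem 3. □

**Proposition 5.** *No algorithm approximates the reachability value within $1/3$ for all MOMDPs, with $K$ unrestricted, that satisfy Assumption 2 except for transitions along one ordered pair of models.*

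*Proof.* No such algorithm exists for general POMDPs (Madani, Hanks, and Condon 2003). Given a POMDP with states $1,\dots,k$, use the hidden order

$$\bot<1'<\dots<k'<1<\dots<k<\top,$$

and let the observed state be a clock. Start in the primed copy. Simulate a step from $i$ to $j$, with its observation, by moving from $i'$ to $j$.

Then, for each $j=1,\dots,k$ in turn, spend three uninformative steps on the moves $j\to\top$, $\top\to\bot$ and $\bot\to j'$. All other hidden states stay fixed during each move. This returns the process to the primed copy and preserves the reachability value. The only backward transition is $\top\to\bot$. □

## Case study: time to infestation and the value of information

Péron et al. (2017) seek to maximize the expected time before an invasive mosquito reaches mainland Australia. Treat that event as termination. If Assumption 1 holds, Theorem 1 applies directly at $\gamma=1$. It still applies, with $D\le K$, if the models include irreversible insecticide resistance that develops unobserved in response to treatment.

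Those authors also ask for errors linked to the distance from a corner, and they use their optimality gap to indicate what information is worth. Let $V^{\mathrm{obs}}_x(y)$ be the optimal value when the model is observed throughout. The exact value of perfect information is

$$I=b\cdot V^{\mathrm{obs}}_{x_0}-V^* .$$

It can be far smaller than $V^*$, so a relative approximation of $V^*$ may say little about it.

**Corollary 2.** *Under Assumption 1, and within the time bound of Theorem 1, one can compute $I$ with error at most $\varepsilon I+\eta$, and a policy with $V^*-V_\pi(b)\le\varepsilon I+\eta$. In a stationary MOMDP, this loss is at most $\varepsilon H(1-\max_yb(y))+\eta$.*

*Proof.* By Bellman's equation, the vectors

$$\Delta_{x,a}=V_x^{\mathrm{obs}}-r_{x,a}-\sum_{\omega=(x',o)}M_{x,a,\omega}V^{\mathrm{obs}}_{x'}$$

have entries in $[0,H]$. They can be computed in polynomial time. For every policy, telescoping gives

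$$\sum_hu_h\cdot\Delta_{x_h,a_h}=b\cdot V^{\mathrm{obs}}_{x_0}-V_\pi(b).$$

Apply Theorem 1 to the costs $\Delta/H$, with additive error $\eta/H$. In the stationary case, following the optimal policy of model $y$ shows that $I\le H(1-b(y))$. □

## Discussion

For a fixed number of models, a terminating MOMDP with polynomially many expected hidden changes can be approximated in polynomial time, even over an exponentially long horizon. Under irreversible change, undiscounted reachability and average reward can be approximated as well. Neither result requires well-separated models, unique optimal actions or common supports.

These are complexity guarantees, and we report no experiments. The linear program is exponential in $K$, and with our constants it would be too large for the eight-model mosquito problem. The observed states must be listed explicitly. The running times cover the calculation of the policy's description; executing it uses real arithmetic and sampling, whose finite-precision implementation we have not analyzed. For average reward, we compute only the value. General total rewards without termination are not covered.

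The main remaining question concerns frequent, reversible changes. For fixed $K$, we do not know whether the polynomial dependence on $D$ in Theorem 1 can also be made polylogarithmic.

## References

Bordais, B., and Raskin, J.-F. 2026. Multi-environment MDPs with prior and universal semantics. arXiv:2602.10938.

Burago, D.; de Rougemont, M.; and Slissenko, A. 1996. On the complexity of partially observed Markov decision processes. *Theoretical Computer Science* 157.

Chadès, I.; Carwardine, J.; Martin, T. G.; Nicol, S.; Sabbadin, R.; and Buffet, O. 2012. MOMDPs: A solution for modelling adaptive management problems. In *Proc. AAAI*.

Chadha, R.; Sistla, A. P.; and Viswanathan, M. 2011. Power of randomization in automata on infinite strings. *Logical Methods in Computer Science* 7(3).

Chatterjee, K.; Doyen, L.; Raskin, J.-F.; and Sankur, O. 2025. The value problem for multiple-environment MDPs with parity objective. arXiv:2504.15960.

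Daviaud, L.; Jurdziński, M.; Lazić, R.; Mazowiecki, F.; Pérez, G. A.; and Worrell, J. 2018. When is containment decidable for probabilistic automata? In *Proc. ICALP*.

Fijalkow, N.; Ghosh, A.; Kniazev, R.; Pérez, G. A.; and Vandenhove, P. 2026. Approximating the reachability value of posterior-deterministic POMDPs. arXiv:2602.07473.

Gurevich, Y., and Harrington, L. 1982. Trees, automata, and games. In *Proc. STOC*.

Krylov, N. V. 2000. On the rate of convergence of finite-difference approximations for Bellman's equations with variable coefficients. *Probability Theory and Related Fields* 117.

Lovejoy, W. S. 1991. Computationally feasible bounds for partially observed Markov decision processes. *Operations Research* 39.

Madani, O.; Hanks, S.; and Condon, A. 2003. On the undecidability of probabilistic planning and related stochastic optimization problems. *Artificial Intelligence* 147.

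Manne, A. S. 1960. Linear programming and sequential decisions. *Management Science* 6.

Nicol, S.; Buffet, O.; Iwamura, T.; and Chadès, I. 2013. Adaptive management of migratory birds under sea level rise. In *Proc. IJCAI*.

Péron, M.; Becker, K. H.; Bartlett, P.; and Chadès, I. 2017. Fast-tracking stationary MOMDPs for adaptive management problems. In *Proc. AAAI*.

Rosenberg, D.; Solan, E.; and Vieille, N. 2002. Blackwell optimality in Markov decision processes with partial observation. *Annals of Statistics* 30.
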